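# Order barriers for nodal mass lumping on triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the order of nodal mass lumping can be raised for conforming polynomial triangular elements with nonnegative weights. The error analysis of Rösch and Wachsmuth for control constrained problems requires a local space between $P_k$ and $P_{k'}$ with $k'\le k+1$, and a nodal quadrature of degree $k+k'-2$. We prove that these requirements force $k\le 21$. No symmetry is assumed. The proof shows that Xu's lower bound for the number of interior nodes of a Gauss–Lobatto rule on the triangle is not attained by nonnegative rules of odd degree above 41. If the restriction $k'\le k+1$ is dropped, then $k'\ge 1.09\,k$ for all sufficiently large $k$. Finally, for large $k'$ and without any exactness assumption, the lumped discretization of the control problem on uniform meshes has order at most $0.958\,k'$ for suitable smooth data.

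**Key words.** mass lumping, higher order finite elements, Gauss–Lobatto cubature, optimal control, lower bounds.

**AMS Subject Classifications.** 65N30, 65D32, 49M25

## 1 Introduction

A diagonal mass matrix turns the optimality condition of a discretized control constrained problem into a coefficientwise projection. Rösch and Wachsmuth [2016] combined this fact with higher order elements. Their local spaces satisfy $P_k\subset V\subset P_{k'}$ with $k'\le k+1$, and the smooth part of their error is of order $h^{k+1}$. They give examples with $k=2$ and $k=3$, but their assumptions contain no upper limit for $k$. We ask whether there is one.

The known elements come from wave propagation. The pairs $(k,k')=(3,4)$, $(4,5)$ and $(5,7)$ are realized in Cohen et al. [2001], Mulder [1996] and Chin-Joe-Kong et al. [1999], respectively. Further elements have been found degree by degree, see Geevers et al. [2018] and Mulder [2026].

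Less is known in the negative direction. Helenbrook [2009] proved that the nodes of the unenriched space $P_k$ cannot carry a Gauss–Lobatto rule of degree $2k-1$. Xu [2011] strengthened this by showing that such a rule needs at least $k(k-1)/2$ interior nodes. This is exactly the number available for $k'=k+1$. Hence these results leave room for elements of every order with one additional degree. Xu constructed rules attaining his bound for $k=3,4$ and expected that none exist for $k\ge6$.

We prove three barriers for conforming polynomial nodal elements with nonnegative weights.

- Xu's bound is not attained for $k\ge22$. Consequently, the assumptions of Rösch and Wachsmuth imply $k\le21$ (Theorem 4.3 and Corollary 4.4).
- Exactness of degree $k+k'-2$ implies $k'\ge1.09\,k$ for all sufficiently large $k$. Thus no bounded number of additional degrees suffices for all orders (Theorem 5.3).
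- For large $k'$, the order of the lumped control problem on uniform meshes is at most $0.958\,k'$, however the element $V\subset P_{k'}$ is chosen (Theorem 6.2). The best approximation by $P_{k'}$ has order $k'+1$.

The cases $5\le k\le21$ of the first question remain open, and we do not claim that the constants are optimal.

The first result rests on an explicit inequality for orthogonal polynomials. The other two use the test function of Yudin [1997] for spherical designs and the correspondence between sphere and simplex from Xu [1998]. Kuperberg [2006] used a related lifting to obtain a covering bound for cubature nodes on the simplex. For recent work on the sphere itself we refer to Cheng and Yu [2026].

## 2 Motivation

Let $\alpha>0$ and $u_a<0<u_b$. The model problem is
$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
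\text{s.t.}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b.
\end{aligned}\tag{P}
$$
Let $M$ and $K$ be the matrices of the inner products of $L^2(\Omega)$ and $H^1(\Omega)$, and let $M_L$ be the lumped mass matrix. The discretization of Rösch and Wachsmuth [2016] reads
$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|y_h-I_hy_d\|_M^2+\tfrac\alpha2\|u_h\|_{M_L}^2\\
\text{s.t.}\quad&Ky_h=M_Lu_h,\qquad u_a\le u_h\le u_b\ \text{ at the nodes}.
\end{aligned}\tag{P$_h$}
$$

We state the requirements on the element on the reference triangle $T$ with vertices $(0,0)$, $(1,0)$, $(0,1)$. A *lumped element* is a space $V$ of polynomials together with nodes $x_1,\dots,x_N$ in the closed triangle such that the following holds.

- The space $V$ has a basis with $\phi_i(x_j)=\delta_{ij}$.
- If $v\in V$ vanishes at all nodes on an edge, then it vanishes on that edge.
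- The weights $\omega_i=\int_T\phi_i$ are nonnegative.

The second property is the usual condition for conformity. The matrix $M_L$ is assembled from the rule
$$Q(f)=\sum_i\omega_if(x_i).$$
The element is *of type $(k,k')$* if $P_k\subset V\subset P_{k'}$ and $Q$ is exact on $P_{k+k'-2}$. The class considered by Rösch and Wachsmuth is given by $k\ge2$ and $k'\le k+1$.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates and $b=\lambda_1\lambda_2\lambda_3$. The basis function of an interior node vanishes on $\partial T$, so it is divisible by $b$. If $V\subset P_{k'}$, the number $N_0$ of interior nodes therefore satisfies
$$N_0\le\dim P_{k'-3}.\tag{1}$$
We will show that exactness and nonnegativity require more interior nodes than (1) allows.

## 3 Basic estimate for orthogonal polynomials

We regard $\lambda_1,\lambda_2,\lambda_3$ as independent real variables and set $\ell=\lambda_1+\lambda_2+\lambda_3$. Let $\Pi_m$ be the space of homogeneous polynomials of degree $m$ with complex coefficients. Since $\ell=1$ on $T$, restriction to $T$ identifies $\Pi_m$ with the complexification of $P_m$, and $\ell\,\Pi_{m-1}$ with that of $P_{m-1}$. We write $f\equiv g$ if $\ell$ divides $f-g$.

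For $\mu\in\{0,1\}^3$, let $[\cdot,\cdot]_\mu$ be the Hermitian inner product in which the monomials are orthogonal and
$$[\lambda^\beta,\lambda^\beta]_\mu=\beta!\,(\beta+\mu)!.$$
The adjoint of multiplication by $\lambda_j$ is $\lambda_j\partial_j^2+(\mu_j+1)\partial_j$. We denote the sum of these three operators by $D^\mu$, and its kernel in $\Pi_m$ by $H_m^\mu$. Thus $H_m^\mu$ is the orthogonal complement of $\ell\,\Pi_{m-1}$. In particular, every $f\in\Pi_m$ is congruent to exactly one $q\in H_m^\mu$, and $[q,q]_\mu\le[f,f]_\mu$.

The next lemma is a form of the classical connection between Laguerre polynomials and orthogonal polynomials on the simplex.

**Lemma 3.1.** *For $q\in H_m^\mu$ and $f\in\Pi_m$ we have*
$$(2m+|\mu|+2)!\int_T\lambda^\mu q\bar f=[q,f]_\mu.$$
*Hence $H_m^\mu$ consists of those $q\in\Pi_m$ which are orthogonal to $P_{m-1}$ on $T$ with the weight $\lambda^\mu$.*

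*Proof.* The polynomials $e^{-D^\mu}\lambda^\beta$ are products of monic Laguerre polynomials. They are orthogonal on $\mathbb R_+^3$ with the weight $\lambda^\mu e^{-\ell}$, and their squared norms are $\beta!(\beta+\mu)!$. Therefore
$$\int_{\mathbb R^3_+}\lambda^\mu e^{-\ell}q\bar f=[e^{D^\mu}q,e^{D^\mu}f]_\mu=[q,f]_\mu,$$
because $D^\mu q=0$ and $D^\mu$ lowers the degree. Integration in the radial variable $\ell$ gives the factorial. The last assertion follows by counting dimensions. □

From now on, we omit $\mu$ if $\mu=(1,1,1)$. With $\zeta=e^{2\pi\mathrm i/3}$ we use the coordinates
$$\ell,\qquad z=\sum_j\zeta^j\lambda_j,\qquad\bar z=\sum_j\zeta^{-j}\lambda_j.$$
Then $\partial_j=\partial_\ell+\zeta^j\partial_z+\zeta^{-j}\partial_{\bar z}$ and $\partial_j^2=S_0+\zeta^jS_1+\zeta^{-j}S_2$, where
$$S_0=\partial_\ell^2+2\partial_z\partial_{\bar z},\qquad S_1=2\partial_\ell\partial_z+\partial_{\bar z}^2,\qquad S_2=2\partial_\ell\partial_{\bar z}+\partial_z^2.$$
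The adjoints of multiplication by $\ell$, $z$ and $\bar z$ are, respectively,
$$
\begin{aligned}
D&=\ell S_0+zS_1+\bar zS_2+6\partial_\ell,\\
D_z&=\bar zS_0+\ell S_1+zS_2+6\partial_z,\\
D_{\bar z}&=zS_0+\bar zS_1+\ell S_2+6\partial_{\bar z}.
\end{aligned}\tag{2}
$$

For $0\le s\le m$ we put $f_s=z^{m-s}\bar z^s$ and define $q_s=q_s^m\in H_m$ and $a_s>0$ by
$$q_s\equiv f_s,\qquad a_s=\int_Tb\,|q_s|^2.$$
All the $f_s$ have the same modulus. Nevertheless, $a_2$ is much smaller than $a_0$.

**Lemma 3.2.** *The number $r_m=m(m-1)\,a_2/a_0$ satisfies $r_m\le8$ for $2\le m\le35$, and $r_m\le9$ for all $m\ge2$.*

*Proof.* We set $A_m=[q_0,q_0]$, $B_m=[q_2,q_2]$ and $G_m=[q_0,q_3]$, with $G_2=0$. By Lemma 3.1, $r_m=m(m-1)B_m/A_m$. Complex conjugation gives $r_2=2$. Let $m\ge3$.

*Step 1: a relation within one degree.* Consider
$$J=-3(\lambda_1\lambda_2)^{-1}(\partial_1-\partial_2)(\lambda_1\lambda_2)^2(\partial_1-\partial_2).$$
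This operator maps $\Pi_m$ into itself and commutes with multiplication by $\ell$. Integration by parts shows that it is symmetric on $T$ with the weight $b$. Hence it preserves $H_m$. In the new coordinates,
$$Jf\equiv(z^2-z\bar z+\bar z^2)(\partial_z-\partial_{\bar z})^2f+6(z-\bar z)(\partial_z-\partial_{\bar z})f.$$
Consequently,
$$
\begin{aligned}
Jq_0&\in m(m-1)\,q_2+\operatorname{span}\{q_0,q_1\},\\
Jq_2&\in2q_0-(m-2)(m+7)\,q_3+\operatorname{span}\{q_1,q_2,q_4\},
\end{aligned}
$$
where $q_4$ is absent for $m=3$. The cyclic permutation of the $\lambda_j$ is unitary and has the $q_s$ as eigenvectors. It shows that $q_s\perp q_t$ unless $3$ divides $s-t$. Thus $[Jq_0,q_2]=[q_0,Jq_2]$ becomes
$$(m-2)(m+7)\,G_m=(2-r_m)A_m.\tag{3}$$
This relation also holds for $m=2$.

*Step 2: relations between consecutive degrees.* Comparing powers of $\ell$ in $Dq_0=0$ gives, up to a multiple of $\ell^3$,
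$$q_0=z^m-\frac{m(m-1)}{2m+4}\,\ell z^{m-2}\bar z+\frac{m(m-1)(m-2)(m-3)}{2(2m+3)(2m+4)}\,\ell^2z^{m-4}\bar z^2.$$
We abbreviate $c_m=\frac{m(m-1)(m-2)}{(2m+3)(2m+4)}$. From (2) we obtain
$$
\begin{aligned}
D_zq_0&\equiv m\Big(m+4+\frac3{m+2}\Big)z^{m-1}+(m-3)\,c_m\,z^{m-4}\bar z^3,\\
D_{\bar z}q_0&\equiv-3(m+3)\,c_m\,z^{m-3}\bar z^2.
\end{aligned}
$$
If one argument of $[\cdot,\cdot]$ lies in $H_n$, the other may be replaced by a congruent element of $\Pi_n$. Hence $A_m=[q_0^m,zq_0^{m-1}]=[D_zq_0^m,q_0^{m-1}]$, and likewise $G_m=[D_{\bar z}q_0^m,q_2^{m-1}]$. This yields
$$A_m=m\Big(m+4+\frac3{m+2}\Big)A_{m-1}+(m-3)\,c_m\,G_{m-1},\tag{4}$$
$$G_m=-3(m+3)\,c_m\,B_{m-1}.\tag{5}$$

*Step 3: induction.* Assume $r_{m-1}\le9$. By (3) in degree $m-1$ and $c_m\le m/4$, the last term of (4) is at least $-\frac{7m}{4(m+6)}A_{m-1}$. Therefore $A_m\ge m(m+4)A_{m-1}$. Now (3) and (5) give $r_m\le2+\theta_mr_{m-1}$ with
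$$\theta_m=\frac{3(m-2)(m+3)(m+7)}{(2m+3)(2m+4)(m+4)}=\frac34\Big(1+\frac{2m^2-64m-216}{4m^3+30m^2+68m+48}\Big).$$
For $m\le35$ we have $\theta_m\le3/4$, which preserves the bound $8$. For $m\ge36$ we have $\theta_m\le\frac34(1+\frac1{2m})<7/9$, which preserves the bound $9$. □

## 4 Elements with one additional degree

Throughout this section, $m\ge2$ and $Q$ is a cubature rule with the following properties.

- The nodes lie in the closed triangle and the weights are nonnegative.
- The rule is exact on $P_{2m+1}$.
- At most $\dim P_{m-1}$ nodes are interior.

By (1), an element of type $(k,k+1)$ provides such a rule with $m=k-1$. We write $E(f)=Q(f)-\int_Tf$. Exactness implies
$$E(f)=E(g)\qquad\text{whenever }f,g\in\Pi_{2m+2}\text{ and }f\equiv g.\tag{6}$$
We will compute the numbers
$$R_s=Q(b\,|q_s|^2)\ge0$$
and then bound them from above. To this end, we set $b_j=b/\lambda_j$, $d_s=2s(m-s)$, $\eta=|z|^{2m-4}\operatorname{Re}z^3$ and
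$$X=E\big((b_1+b_2+b_3)|z|^{2m}\big),\qquad Y=\frac{E(b\eta)}{m+2},\qquad Z=R_0-a_0.$$
The rule will enter the final inequalities only through these three real numbers.

### 4.1 An identity for the interior nodes

**Lemma 4.1.** *For $0\le s\le m$ we have*
$$R_s=a_s+Z+d_sY.\tag{7}$$
*Moreover, there is $v_s\in H_{m-1}$ with*
$$R_s=\int_Tb\,|v_s|^2=E(b\,q_s\bar v_s).\tag{8}$$

*Proof.* By (2), we have $q_s=f_s-\ell\nu_s$ up to a multiple of $\ell^2$, where
$$\nu_s=\frac{(z\partial_{\bar z}^2+\bar z\partial_z^2)f_s}{2m+4},\qquad 2\operatorname{Re}(\bar f_s\nu_s)=\frac{m(m-1)-d_s}{m+2}\,\eta.\tag{9}$$
Since $|f_s|=|f_0|$, it follows that $b|q_s|^2-b|q_0|^2=\ell g$ with $g\in\Pi_{2m+2}$ and $g\equiv d_sb\eta/(m+2)$. Applying $E$ and using (6) proves (7).

For $v\in\Pi_{m-1}$ we have $Q(b|v|^2)=\int_Tb|v|^2$. Thus evaluation at the interior nodes is injective on $\Pi_{m-1}$. By the bound on their number, it is bijective. Let $v_s\in\Pi_{m-1}$ interpolate $q_s$ at these nodes. For $w\in P_{m-2}$, exactness gives
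$$\int_Tb\,v_sw=Q(b\,v_sw)=Q(b\,q_sw)=\int_Tb\,q_sw=0.$$
Hence $v_s\in H_{m-1}$. Finally, $R_s=Q(b|v_s|^2)=Q(bq_s\bar v_s)$ and $\int_Tbq_s\bar v_s=0$. This proves (8). □

The polynomials $q_s-v_s$ are the quasi-orthogonal polynomials known from the theory of Gaussian cubature, see Xu [1994].

### 4.2 An inequality involving the boundary nodes

The next estimate uses the sign of the boundary weights. We abbreviate
$$\kappa=\frac{(m+1)(2m+5)}{(2m+3)(m+3)}=1-\frac{2m+4}{(2m+3)(m+3)},\qquad\psi=\frac{m(m^2-1)}{(2m+3)(m+3)}.$$
The decisive point is that $\kappa<1$.

**Lemma 4.2.** *For $0\le s\le m$ we have*
$$R_s\le\kappa a_s+\frac\kappa2\,a_2+\Big(\frac{\kappa d_s}{m+3}-\psi\Big)Y.\tag{10}$$

*Proof.* We drop the index $s$ from $q_s,v_s,f_s,\nu_s$. For $j=1,2,3$, let $\mu^j$ be the exponent of the monomial $b_j$, and define
$$F_j=\partial_j(\lambda_jq),\qquad w_j=\partial_j(\lambda_jv),\qquad W_j=\lambda_jv-\frac{\ell\,w_j}{2m+3}.$$

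*Step 1: exact integrals.* We have $D^{\mu^j}=D-\partial_j$. For $g\in\Pi_n$, the product rule gives
$$
\begin{aligned}
D^{\mu^j}(\lambda_jg)&=\lambda_jDg+\partial_j(\lambda_jg),\\
D^{\mu^j}\partial_j(\lambda_jg)&=\partial_j(\lambda_jDg),\\
D^{\mu^j}(\ell g)&=\ell D^{\mu^j}g+(2n+5)g.
\end{aligned}
$$
Hence $F_j,W_j\in H_m^{\mu^j}$, and
$$[W_j,W_j]_{\mu^j}=[W_j,\lambda_jv]_{\mu^j}=[\lambda_jv,\lambda_jv]_{\mu^j}-\frac{[w_j,w_j]_{\mu^j}}{2m+3}.$$
Inspection of monomials shows that $[\partial_j(\lambda_jg),\cdot\,]_{\mu^j}=[g,\cdot\,]$ and
$$\sum_j[\lambda_jg,\lambda_jg]_{\mu^j}=\sum_j[\partial_j(\lambda_jg),\partial_j(\lambda_jg)]_{\mu^j}=(n+3)[g,g].$$
In particular, $\sum_j[F_j,W_j]_{\mu^j}=\sum_j[F_j,\lambda_jv]_{\mu^j}=[q,\ell v]=0$. With Lemma 3.1 and (8) we arrive at
$$
\begin{gathered}
\int_T\sum_jb_j|F_j|^2=(m+3)(2m+5)\,a_s,\\
\int_T\sum_jb_j|W_j|^2=\frac{m+1}{2m+3}\,R_s,\qquad\int_T\sum_jb_jF_j\bar W_j=0.
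\end{gathered}\tag{11}
$$

*Step 2: quadrature errors.* The three integrands in (11) belong to $\Pi_{2m+2}$. We have $W_j\equiv\lambda_jv$, and Euler's identity gives $\sum_jF_j=(m+3)q$. Thus
$$\sum_jb_j|W_j|^2\equiv b\,\ell\,|v|^2\equiv0,\qquad\sum_jb_jF_j\bar W_j\equiv(m+3)\,b\,q\bar v.$$
By (6), (8) and (11),
$$Q\Big(\sum_jb_j|W_j|^2\Big)=\frac{m+1}{2m+3}R_s,\qquad Q\Big(\sum_jb_jF_j\bar W_j\Big)=(m+3)R_s.$$
Since the weights are nonnegative, the Cauchy–Schwarz inequality applies and yields
$$R_s\le\frac{\kappa}{(m+3)(2m+5)}\;Q\Big(\sum_jb_j|F_j|^2\Big).\tag{12}$$

It remains to evaluate the right-hand side. We have $F_j\equiv f+\lambda_j\partial_jf-\lambda_j\nu$. The formula $\partial_jf=\zeta^j\partial_zf+\zeta^{-j}\partial_{\bar z}f$ implies
$$\sum_j\partial_jf=0,\qquad\sum_j\lambda_j|\partial_jf|^2\equiv d_s\eta.$$
Expanding the squares, we find
$$\sum_jb_j|F_j|^2\equiv(b_1+b_2+b_3)|z|^{2m}+d_sb\eta-2(m+3)\,b\operatorname{Re}(\bar f\nu).$$
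Together with (6), (9) and (11), this gives
$$Q\Big(\sum_jb_j|F_j|^2\Big)=(m+3)(2m+5)a_s+X+\big((2m+5)d_s-(m+3)m(m-1)\big)Y.\tag{13}$$

*Step 3: a bound for $X$.* Let $U_j\in H_{m+1}^{0}$ be congruent to $\lambda_jq_2$, where $0$ stands for $\mu=(0,0,0)$. We have $b_1+b_2+b_3\equiv-\frac12\sum_j\lambda_j^2$ and $Q(|U_j|^2)\ge0$. Therefore
$$X=-\frac12\sum_jE(|U_j|^2)\le\frac12\sum_j\int_T|U_j|^2\le\frac{\sum_j[\lambda_jq_2,\lambda_jq_2]_0}{2\,(2m+4)!}.$$
For $|\beta|=m$,
$$\frac{\sum_j[\lambda_j\lambda^\beta,\lambda_j\lambda^\beta]_0}{[\lambda^\beta,\lambda^\beta]}=\frac{\sum_j(\beta_j+1)^2}{\prod_j(\beta_j+1)}\le\sum_j(\beta_j+1)=m+3.$$
Since $[q_2,q_2]=(2m+5)!\,a_2$, we obtain $X\le\frac12(m+3)(2m+5)a_2$. Inserting this and (13) into (12) proves (10). □

### 4.3 The barrier

**Theorem 4.3.** *Let $k\ge22$. A cubature rule of degree $2k-1$ with nonnegative weights and nodes in the closed triangle has more than $k(k-1)/2$ interior nodes.*

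*Proof.* Otherwise, the assumptions of this section hold with $m=k-1\ge21$. From (7) and $R_2\ge0$ we get $Z\ge-a_2-d_2Y$. We combine this with (7) and (10). With $\sigma=1-\kappa/(m+3)$, the result is
$$(1-\kappa)a_s+(\psi-d_2+\sigma d_s)\,Y\le\Big(1+\frac\kappa2\Big)a_2,\qquad0\le s\le m.\tag{14}$$

We eliminate $Y$ by using $s=0$ and $s^*=\lfloor m/2\rfloor$. For $m\ge21$ we have
$$8\le\psi\le\frac m2,\qquad d_2=4m-8,\qquad d_{s^*}\ge\frac{m^2-1}2,\qquad\sigma\ge\frac{m+2}{m+3}.$$
Hence $\tau=(d_2-\psi)/(\sigma d_{s^*})$ satisfies
$$0<\tau\le\frac{8(m-4)(m+3)}{(m+2)(m^2-1)}\le\frac8{m+3}.$$
We multiply (14) for $s=0$ by $1-\tau$ and for $s=s^*$ by $\tau$, and add. The terms containing $Y$ cancel. Dropping the nonnegative term with $a_{s^*}$ leaves
$$\frac{m-5}{m+3}\,(1-\kappa)\,m(m-1)\le\Big(1+\frac\kappa2\Big)r_m.\tag{15}$$

For $m=21$ we have $\kappa=517/540$. The left-hand side of (15) equals $322/27>11.92$. By Lemma 3.2, the right-hand side is at most $1597/135<11.83$.

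For $m\ge22$, the left-hand side exceeds the increasing function $m(m-1)(m-5)/(m+3)^2$. This function is larger than $12.5$ at $m=22$ and larger than $25$ at $m=36$. By Lemma 3.2, the right-hand side is at most $12$ for $m\le35$ and at most $13.5$ for all $m$. Thus (15) fails for every $m\ge21$. □

**Corollary 4.4.** *If there is a lumped element of type $(k,k')$ with $k'\le k+1$, then $k\le21$.*

*Proof.* For $k'=k+1$ we combine (1) with Theorem 4.3.

Let $k'=k\ge6$. Then the assumptions of this section hold with $m=k-2\ge4$, and $E$ vanishes on $\Pi_{2m+2}$. Hence $Y=0$, and (8) gives $R_s=0$ for all $s$. Now (7) implies $a_2=a_0$. This means $r_m=m(m-1)\ge12$, in contradiction to Lemma 3.2. □

**Remark 4.5.** The element of Mulder [1996] has type $(4,5)$. Therefore the largest $k$ in the class of Rösch and Wachsmuth lies between $4$ and $21$. We have not determined its exact value.

## 5 Elements with arbitrary enrichment

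We now show that the number of additional interior nodes must grow like $k^2$. Let $\xi=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$. We denote by $L_n$ the Legendre polynomials and by $\gamma_n$ the largest zero of $L_{n+1}'$. By [Szegő, 1975, Theorem 8.1.2], applied to the Jacobi polynomials with parameters $(1,1)$, we have $n\arccos\gamma_n\to\xi$. That is,
$$\frac{1-\gamma_n}2=(1+o(1))\,\frac{\xi^2}{4n^2}.\tag{16}$$

Integrals over the sphere $S^2$ refer to the normalized surface measure. For constant $\rho$, the next lemma is the bound of Yudin [1997], and we use his test function.

**Lemma 5.1.** *Let $\rho\in L^2(S^2)$ and $n\ge1$. Suppose that points $p_1,\dots,p_N\in S^2$ and weights $w_i\ge0$ satisfy $\sum_iw_if(p_i)=\int_{S^2}\rho f$ for all polynomials $f$ of degree at most $n$. Then*
$$\Big(\int_{S^2}\rho\Big)^2\le N\,\frac{1-\gamma_n}2\int_{S^2}\rho^2.$$

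*Proof.* Let $\chi$ be the indicator function of $[\gamma_n,1]$ and $\varphi=(L_{n+1}-L_{n+1}(\gamma_n))\chi$. Then $\varphi\ge0$, and $\varphi$ and $\varphi'$ vanish at $\gamma_n$. Moreover, $L_{n+1}(\gamma_n)<0$. We write $\hat g_l=\frac12\int_{-1}^1gL_l$ and $\Lambda=(n+1)(n+2)$. Legendre's equation and integration by parts give
$$\big(\Lambda-l(l+1)\big)\hat\varphi_l=-\Lambda L_{n+1}(\gamma_n)\,\hat\chi_l.$$
Thus $\hat\varphi_l\hat\chi_l\le0$ for $l>n$. Since $|L_l|\le1$, we also have $\hat\varphi_l\hat\chi_l\le\hat\varphi_0\hat\chi_0$ for all $l$.

Put $\rho_l(x)=(2l+1)\sum_iw_iL_l(x\cdot p_i)$. For $l\le n$, this is the projection of $\rho$ onto the spherical harmonics of degree $l$. We discard the nonnegative terms with $i\ne j$ and then use Parseval's identity:
$$\hat\varphi_0\sum_iw_i^2\le\int_{S^2}\sum_{i,j}w_iw_j\,\varphi(x\cdot p_i)\chi(x\cdot p_j)=\sum_l\hat\varphi_l\hat\chi_l\int_{S^2}\rho_l^2\le\hat\varphi_0\hat\chi_0\int_{S^2}\rho^2.$$
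The claim follows from $\hat\chi_0=(1-\gamma_n)/2$ and $(\sum_iw_i)^2\le N\sum_iw_i^2$. □

A rule on the triangle lifts to a rule on the sphere with a nonconstant density. We flatten this density by a polynomial factor of fixed degree.

**Lemma 5.2.** *Let $N(t)$ be the least number of interior nodes of a rule which has nonnegative weights and nodes in the closed triangle, and is exact on $b\,P_t$. Then*
$$\liminf_{t\to\infty}\frac{N(t)}{t^2}\ge\frac2{\xi^2}.$$

*Proof.* Let $\Phi(x)=(x_1^2,x_2^2,x_3^2)$ map $S^2$ to the barycentric coordinates of $T$. Then
$$\int_Tf=2\pi\int_{S^2}|x_1x_2x_3|\,f\circ\Phi.$$
Fix a polynomial $g$ of degree $r$ which is positive on $T$, and let $t\ge r$. Every interior node has eight preimages under $\Phi$. To each of them we assign one eighth of the weight of the node, multiplied by the value of $bg$ at the node.

The average over all sign changes of a polynomial of degree at most $n=2(t-r)+1$ has the form $f\circ\Phi$ with $f\in P_{t-r}$. Hence the lifted rule satisfies the assumption of Lemma 5.1 with $\rho=2\pi\,(b^{3/2}g)\circ\Phi$. By (16),
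$$\liminf_{t\to\infty}\frac{8N(t)}{t^2}\ge\frac{16}{\xi^2}\,\frac{(\int_{S^2}\rho)^2}{\int_{S^2}\rho^2}.$$
We let $g$ tend uniformly to $(b+\varepsilon)^{-3/2}$ and then let $\varepsilon\to0$. By dominated convergence, the last quotient tends to $1$. □

**Theorem 5.3.** *There is $k_0$ such that every lumped element of type $(k,k')$ with $k\ge k_0$ satisfies*
$$k'\ge1.09\,k.$$
*Moreover, for $k\ge k_0$, every lumped element whose rule is exact on $P_{2k-2}$ has at least $1.089\,\dim P_k$ interior nodes.*

*Proof.* An element of type $(k,k')$ is exact on $b\,P_{k+k'-5}$. Lemma 5.2 and (1) give
$$\frac{k'^2}2\ge N_0\ge\Big(\frac2{\xi^2}-o(1)\Big)(k+k')^2$$
as $k\to\infty$, uniformly in $k'$. Thus $k'/k\ge2/(\xi-2)-o(1)$, and $2/(\xi-2)>1.091$. For the second claim we take $t=2k-5$ and use $16/\xi^2>1.0897$. □

The second claim also covers the weaker accuracy condition of Geevers et al. [2018], which asks for exactness on the products of $P_{k-2}$ and $V\supset P_k$.

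## 6 Lower bounds for the optimal control problem

So far, exactness of the quadrature was an assumption. We finally show that a better error analysis cannot remove the loss of order.

Let $\Omega=(0,1)^2$ be divided into squares of side $h$. Each square is split into a translate of $hT$ and a translate of $-hT$, and these maps carry a fixed lumped element to the cells. As usual, nodes and traces on common edges are assumed to match. We denote the solutions of (P) and (P$_h$) by $(\bar y,\bar u)$ and $(\bar y_h,\bar u_h)$, and we measure the error by
$$e_h=\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|I_h\bar u-\bar u_h\|_{M_L}.$$
Let $V^0$ be the space of those functions in $V$ which vanish on $\partial T$.

**Lemma 6.1.** *Let $k\ge2$. Suppose that $P_k\not\subset V$, or that $Q(f\phi)\ne\int_Tf\phi$ for some $f\in P_{k-2}$ and $\phi\in V^0$. Then there are $y_d\in C_c^\infty(\Omega)$ and $c>0$ such that $\bar y$ and $\bar u$ are smooth, the constraints in (P) are inactive, and $e_h\ge c\,h^k$ for all small $h$.*

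*Proof.* Take any $\bar y\in C_c^\infty(\Omega)$ and set
$$\bar u=(1-\Delta)\bar y,\qquad y_d=\bar y+\alpha(1-\Delta)\bar u.$$
After multiplication by a small constant we have $u_a<\bar u<u_b$. The optimality system then holds with the adjoint state $\alpha\bar u$, so $(\bar y,\bar u)$ solves (P).

Fix a disc $B\Subset\Omega$. Up to a constant factor, we may thus prescribe any polynomial as $\bar y|_B$. Since $1-\Delta$ is invertible on polynomials, we may prescribe $\bar u|_B$ instead. For small $h$, the disc contains at least $ch^{-2}$ cells of the form $T'=x_0+hT$.

In the first case, let $f\notin V$ be homogeneous of minimal degree $j\le k$, and take $\bar y|_B=f$. Then $f(x_0+h\,\cdot)-h^jf\in P_{j-1}\subset V$. Hence
$$\|\bar y-\bar y_h\|_{L^2(T')}\ge h^{j+1}\operatorname{dist}_{L^2(T)}(f,V).$$
Summing the squares gives $e_h\ge ch^j\ge ch^k$.

In the second case, fix $\phi$ and choose a homogeneous $f$ of minimal degree $j\le k-2$ with $Q(f\phi)\ne\int_Tf\phi$. Take $\bar u|_B=f$. Let $\phi'$ and $Q'$ be the transformed function and rule on $T'$. Extended by zero, $\phi'$ is a test function for both state equations. By the minimality of $j$,
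$$(\bar y-\bar y_h,\phi')_{H^1(T')}-Q'\big((\bar u-\bar u_h)\phi'\big)=\int_{T'}f\phi'-Q'(f\phi')=h^{j+2}\Big(\int_Tf\phi-Q(f\phi)\Big).$$
On $T'$, the error $\bar y-\bar y_h$ is a polynomial of bounded degree. An inverse estimate and the Cauchy–Schwarz inequality give
$$c\,h^{j+3}\le\|\bar y-\bar y_h\|_{L^2(T')}+h^2\,Q'\big(|\bar u-\bar u_h|^2\big)^{1/2}.$$
Summing the squares yields $e_h\ge ch^{j+2}\ge ch^k$. □

**Theorem 6.2.** *There is $k_1$ with the following property. For every $k'\ge k_1$ and every lumped element with $V\subset P_{k'}$, there are $y_d\in C_c^\infty(\Omega)$ and $c>0$ such that the solution of (P) is smooth and, on the meshes above,*
$$e_h\ge c\,h^{0.958\,k'}\qquad\text{for all small }h.$$
*If $V$ contains the full bubble space $b\,P_{k'-3}$, the exponent can be replaced by $0.916\,k'$.*

*Proof.* Let $k=\lfloor0.958\,k'\rfloor$ and suppose that Lemma 6.1 does not apply. Then $b\,P_{k-3}\subset V^0$, and $Q$ is exact on the products of $P_{k-2}$ and $V^0$. In particular, it is exact on $b\,P_{2k-5}$. Lemma 5.2 and (1) give $k\le(\xi/4+o(1))\,k'$, where the remainder does not depend on the element. Since $\xi/4<0.958$, this is impossible for large $k'$.

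If $b\,P_{k'-3}\subset V$, we take $k=\lfloor0.916\,k'\rfloor$. The same argument gives exactness on $b\,P_{k+k'-5}$, and hence $k\le(\xi/2-1+o(1))\,k'$. This is impossible for large $k'$ because $\xi/2-1<0.916$. □

**Remark 6.3.** The optimal controls in Theorem 6.2 have no kinks, so the loss of order is caused by the element alone. In contrast to Theorem 4.3, our proofs of Theorems 5.3 and 6.2 do not provide explicit thresholds.
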